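# The Approximation Threshold of the Two-Decoder Heegard-Berger Rate with Degraded Reconstruction Sets

Claude

*Autonomous unpublished manuscript*

### Abstract

This work concerns the Heegard-Berger problem in which two decoders with arbitrary side information both recover a source $S_2$, and Decoder 1 also recovers a source $S_1$. Benammar and Zaidi found a single-letter formula for the optimal rate. An auxiliary random variable in it accounts for the advantage of joint over successive compression, and they optimized this variable explicitly in several special cases. We determine how far such evaluations can be extended in polynomial time, when the source distribution is given as a table.

Successive compression never needs more than twice the optimal rate. We prove that approximating the optimal lossless rate within any smaller constant factor is NP-hard, even when the side information of Decoder 1 is a function of the sources. We also locate the additive threshold up to an absolute constant. Suppose that Decoder 1, given $S_2$, has at most $q$ candidates for each symbol of $S_1$. A semidefinite program and a Gaussian test channel then give a rate within $\ln q-\ln\ln q+3$ nats of the optimum, whereas the accuracy $\ln q-\ln\ln q-4$ is NP-hard for every fixed $q\ge400$. The factor two persists when $S_1$ is reproduced at any fixed Hamming distortion below one. Unless the polynomial hierarchy collapses, it also applies to lossless encoders constructed in polynomial time, even with computationally unbounded decoders.

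## I. Introduction

For lossless compression with decoder side information, Slepian and Wolf [1] showed that the optimal rate is a conditional entropy. Sgarro [2] showed that it is a maximum of conditional entropies when several decoders want the same source. Auxiliary random variables enter when the reconstruction is lossy, as in Wyner and Ziv [3], or when the decoders have different demands, as in Heegard and Berger [4]. The latter problem was solved for degraded side information in [4], for a class of conditionally less noisy side information by Timo *et al.* [5], and for certain product sources by Watanabe [6].

Benammar and Zaidi [7] placed the ordering on the demands instead of the side information. In their model, both decoders recover $S_2$ losslessly and Decoder 1 also reproduces $S_1$. Their formula holds for all side information $(Y_1,Y_2)$. It shows that the layer decoded by both users should in general contain a description $U_0$ of $S_1$, although Decoder 2 has no interest in $S_1$. The choice $U_0=\emptyset$ is successive compression, and it can be strictly suboptimal. They found an optimal $U_0$ when the side information is degraded in either direction and, for lossless coding, when $Y_1$ or $Y_2$ is a function of $S_2$.

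A single-letter formula need not be easy to evaluate. Leditzky *et al.* [8] proved NP-hardness for the capacity region of a multiple access channel. Bruno and Vaccaro did so for the information bottleneck and the privacy funnel [9], and for Wyner's common information [10]. These results exclude additive errors that vanish polynomially with the alphabet size. For the one-shot problem of maximizing the success probability of a channel code, Barman and Fawzi [11] found the exact approximation ratio. We are not aware of an earlier hardness result for the lossless rate of [7].

In this work, we ask how much of the gain offered by $U_0$ can be found efficiently.

First, we show that the worst-case ratio of successive compression, which is two, cannot be improved in polynomial time unless $\mathrm P=\mathrm{NP}$. This follows from a finer result. If $(S_2,Y_1)$ leaves at most $q$ candidates for $S_1$, and $\mathrm P\ne\mathrm{NP}$, then the best additive accuracy for the lossless rate is
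$$\ln q-\ln\ln q+O(1).$$
The algorithm and the hardness proof rest on one inequality, which converts a difference of mutual informations into a collision probability at the cost of an absolute constant.

Next, we extend the factor two to positive Hamming distortion and, assuming that the polynomial hierarchy does not collapse, to the construction of encoders. The latter result allows any polynomial blocklength and any code structure.

### A. Outline and Notation

Section II defines the model and the notion of approximation. Section III states the main result and discusses an example and special cases. Section IV treats lossy reconstruction and efficient encoders. The three theorems are proved in the appendices.

Logarithms are natural and rates are in nats. We write $h_b$ for the binary entropy function, $[m]=\{1,\dots,m\}$, and $X-Y-Z$ for a Markov chain. For symmetric matrices, $M\preceq K$ means that $K-M$ is positive semidefinite. Symbols of probability zero are discarded, and subscripts of pmfs are omitted when the arguments identify them. Throughout, $L=\ln q$.

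## II. Problem Setup and Definitions

Let $P$ be the pmf of a finite-alphabet memoryless source $(S_1,S_2,Y_1,Y_2)$. An encoder maps $(S_1^n,S_2^n)$ to a message $W\in\mathcal W$, at rate $\frac1n\ln|\mathcal W|$. Decoder $j$ observes $(W,Y_j^n)$.

*Definition 1:* The lossless rate $R^*$ is the infimum of the rates at which Decoder 1 can recover $(S_1^n,S_2^n)$ and Decoder 2 can recover $S_2^n$, with vanishing block error probability. The rate-distortion function $R(D_1)$ is defined likewise, except that Decoder 1 need only reproduce $S_1^n$ with asymptotic expected Hamming distortion at most $D_1$. □

Put $S=(S_1,S_2)$ and $Z_j=(S_2,Y_j)$. For $U-S-(Y_1,Y_2)$, define
$$\gamma(U)=I(U;S|Z_1)-I(U;S|Z_2)=I(U;Z_2)-I(U;Z_1),\qquad \Gamma=\sup_U\gamma(U),\tag{1}$$
where the supremum is over finite-valued $U$. Clearly $0\le\Gamma\le H(S_1|Z_1)$. This quantity already appears in the converse bound of [5, Lemma 5].

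By the chain rule, Theorem 1 and Corollary 1 of [7] read
$$R(D_1)=\min\Big[I(U_0U_1;S|Z_1)+\max\{H(S_2|Y_1),\,H(S_2|Y_2)-\gamma(U_0)\}\Big],\tag{2}$$
$$R^*=H(S_1|Z_1)+\max\{H(S_2|Y_1),\,H(S_2|Y_2)-\Gamma\}.\tag{3}$$
The minimum in (2) is over $(U_0,U_1)-S-(Y_1,Y_2)$ such that some function of $(U_0,U_1,Z_1)$ differs from $S_1$ with probability at most $D_1$.

Successive compression has the rate $R_{\rm suc}=H(S_1|Z_1)+\max_jH(S_2|Y_j)$. Considering each decoder separately gives the lower bound $R_{\rm low}=\max\{H(S_1S_2|Y_1),H(S_2|Y_2)\}$. These closed forms satisfy
$$R_{\rm low}\le R^*\le R_{\rm suc}\le2R_{\rm low}.\tag{4}$$

*Definition 2:* A source has *ambiguity at most $q$* if each conditional pmf $P_{S_1|Z_1=z}$ has at most $q$ atoms. The class $\mathcal F_{q,\nu}$ consists of the sources such that:

- $S_2$ is uniform on $\nu$ symbols and independent of $(S_1,Y_2)$;
- $Y_1=(S_2,A)$, where $A$ is a function of $S_1$;
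- given any value of $A$, the source $S_1$ is uniform on exactly $q$ symbols.

We write $\mathcal F_q=\mathcal F_{q,q}$. □

Every source in $\mathcal F_q$ has ambiguity at most $q$ and satisfies
$$R_{\rm low}=L,\qquad R_{\rm suc}=2L,\qquad R^*=2L-\Gamma.\tag{5}$$

*Definition 3:* Consider an algorithm that receives the full table of $P$, with rational entries written in binary, and returns a rational number $\hat R$. It has *gap* $\Delta$ on a class of sources if $R^*\le\hat R\le R^*+\Delta$ throughout the class. It has *ratio* $\alpha$ if $R^*\le\hat R\le\alpha R^*$ throughout the class. The same terms apply to $R(D_1)$. □

## III. The Approximation Threshold for Lossless Reconstruction

### A. Main Result

*Theorem 1 (Approximation Threshold):*

i) For every fixed integer $q\ge400$, it is NP-hard to distinguish, among sources in $\mathcal F_q$, between
$$R^*\le\ln q+\ln\ln q+1.5\qquad\text{and}\qquad R^*\ge2\ln q-2.45.\tag{6}$$
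In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has gap $\ln q-\ln\ln q-4$ on $\mathcal F_q$.

ii) There is an algorithm that, for every $q\ge2$, has gap $\ln q-\ln\ln q+3$ on all sources of ambiguity at most $q$. Its running time is polynomial in $q$ and the length of the table.

**Proof:** See Appendix A.

The quotient of the two bounds in (6) tends to two as $q$ grows. This gives the following counterpart of (4).

*Corollary 1 (Factor Two):* For every $\epsilon\in(0,1)$ there is a $q$ such that approximating $R^*$ with ratio $2-\epsilon$ on $\mathcal F_q$ is NP-hard.

*Remark 1:* The result limits converse bounds as well as achievable rates. If a polynomial-time lower bound were always at least $R^*/(2-\epsilon)$, a constant multiple of it would have ratio below two. So, unless $\mathrm P=\mathrm{NP}$, both $R_{\rm low}$ and $R_{\rm suc}$ have the best worst-case ratio among efficiently computable bounds. □

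*Remark 2:* Successive compression is within $\ln q$ of the optimum, because $\Gamma\le\ln q$. Theorem 1 says that efficient optimization of $U_0$ improves this guarantee by $\ln\ln q+O(1)$, and by no more unless $\mathrm P=\mathrm{NP}$. The improvement comes from a test channel $U_0=\sqrt{L/2}\,\mathbf v_S+\mathbf N$, with unit vectors $\mathbf v_s$ and standard Gaussian noise $\mathbf N$. Thus Gaussian test channels attain the best efficient guarantee up to a constant, although the sources are discrete. □

*Remark 3:* In part i), $q$ and $|\mathcal S_2|$ are fixed, while the alphabets of $S_1$, $Y_1$ and $Y_2$ grow. The statement concerns the worst case over such sources. It does not preclude evaluating (3) for small alphabets or for structured families. □

### B. Discussion

The reduction starts from the 2-to-1 Games Theorem with imperfect completeness, which was completed by Khot, Minzer and Safra [13] on the basis of a reduction of Dinur *et al.* [12]. A proof of the Unique Games Conjecture has been announced [14], but it is not needed here. Our encoding of labels by coordinates, and the analysis through influences, follow the reduction of Khot, Kindler, Mossel and O'Donnell [15] for two-variable linear equations modulo $q$. That analysis uses the theorem of Mossel, O'Donnell and Oleszkiewicz [16]. Semidefinite programs with Gaussian rounding are standard for such constraint problems [17], [18].

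These tools control quadratic expressions, such as the probability that two labels agree. By contrast, (1) is a difference of mutual informations, optimized over randomized test channels of any alphabet size. Lemma 1 in Appendix A connects the two settings. It uses the exponential race behind the functional representation lemma of Li and El Gamal [19], and a matching probability of the kind used by Li and Anantharam [20]. The lemma must lose only a constant: a loss logarithmic in the mutual information would be as large as the term $\ln\ln q$ that we want to determine.

### C. Hiding the Random Variable $U_0$

The hard sources are assembled from the following one.

*Example 1:* Let $T$ be an $N\times d$ table of independent uniform elements of $\mathbb Z_q$, with $d\ge2$. Form $S_1=(X_1,\dots,X_N)$ by picking one entry from each row, uniformly and independently. Let $S_2$ be uniform on $q$ symbols and independent of the rest. The side information is
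$$Y_1=(S_2,\,X_2-X_1,\dots,X_N-X_1),\qquad Y_2=T.$$
Decoder 1 knows $S_1$ up to a common shift of the coordinates. Decoder 2 has a list of $d$ candidates for each coordinate.

The choice $U_0=\emptyset$ has rate $2\ln q$. The choice $U_0=S_1$ has rate $\ln q+NH(X_1|T)$, which grows with $N$. A single coordinate $U_0=X_i$ resolves the shift for Decoder 1 and costs Decoder 2 at most $\ln d$. Its rate is at most $\ln q+\ln d$. □

The reduction joins many copies of this source, with the coordinates permuted. The choice $U_0=X_i$ then remains cheap only if coordinates can be selected consistently across the copies, and this is NP-hard to decide. When they cannot, we show that no test channel saves more than $2(\ln q)/(d+1)+O(1)$. Balancing this quantity against the cost $\ln d$ leads to $d$ of order $\ln q$, which explains the term $\ln\ln q$.

### D. Special Cases

Section III-D of [7] gives $R^*$ in closed form when either side information is a function of $S_2$. For functions of the pair $(S_1,S_2)$, the two decoders behave very differently.

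*1) $Y_2$ is a function of $(S_1,S_2)$:* For every $U$,
$$\gamma(U)\le I(U;Z_1Z_2)-I(U;Z_1)\le H(Y_2|Z_1).$$
The choice $U=Y_2$ is admissible and attains equality. Hence $\Gamma=H(Y_2|S_2Y_1)$, and (3) is a closed form for arbitrary $Y_1$. This elementary observation covers Example 1 of [7].

*2) $Y_1$ is a function of $(S_1,S_2)$:* This case contains $\mathcal F_q$. By Theorem 1, it already has the approximation threshold of the general problem, up to an additive constant.

## IV. Lossy Reconstruction and Efficient Encoders

### A. Positive Distortion

Let $R_{\rm WZ}(D_1)$ be the minimum of $I(U_1;S|Z_1)$ under the distortion constraint. Successive compression has the rate $R_{\rm WZ}(D_1)+\max_jH(S_2|Y_j)$. This is again at most $2R(D_1)$, since both $R_{\rm WZ}(D_1)+H(S_2|Y_1)$ and $H(S_2|Y_2)$ are lower bounds on (2). Allowing distortion does not make a better ratio attainable.

*Theorem 2 (Hamming Distortion):* For every fixed $D_1\in[0,1)$ and $\epsilon\in(0,1)$, there are $q$ and $\nu$ such that approximating $R(D_1)$ with ratio $2-\epsilon$ on $\mathcal F_{q,\nu}$ is NP-hard.

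**Proof:** See Appendix B.

*Remark 4:* On $\mathcal F_{q,\nu}$, the function $R_{\rm WZ}$ is the rate-distortion function of a uniform $q$-ary source, which is explicit. The hardness is therefore due to $U_0$ alone. It also carries over to the common-reconstruction expression of [7, Theorem 3], which reduces to (2) at Hamming distortion $D_2=0$. □

### B. Efficient Encoders

Corollary 1 leaves open the possibility of building a good encoder without being able to certify its performance. In the problems of [1] and [2], for instance, a random linear hash is an optimal encoder, and all the computational effort falls on the decoders. The next theorem excludes a comparable construction for degraded reconstruction sets.

*Theorem 3 (Efficient Encoders):* Fix $\epsilon\in(0,1)$ and a sufficiently large $q$. Suppose that a polynomial-time algorithm maps every source table in $\mathcal F_q$ to a Boolean circuit for an encoder
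$$W=f(S_1^n,S_2^n,\Omega)\in\{0,1\}^{\lambda},$$
where $\Omega$ is a string of uniform bits, independent of the source and shared with the decoders. Suppose also that:

i) the rate $(\lambda\ln2)/n$ is at most $(2-\epsilon)R^*$;

ii) some decoders, of unrestricted complexity, meet the lossless demands with block error probability at most $\epsilon/4$.

Then $\mathrm{NP}\subseteq\mathrm{coAM}$, and the polynomial hierarchy collapses.

**Proof:** See Appendix C.

## Appendix A
## Proof of Theorem 1

### A. A collision lemma

Let $U-S-B$ be any finite-valued Markov chain, and let $A=a(S)$ be a function of $S$. Let $S'$ be a conditionally independent copy of $S$ given $B$, and put $A'=a(S')$.

Let $(E_u)_{u\in\mathcal U}$ be independent exponential variables of mean one, independent of everything else. Define the random functions
$$\phi(a)=\mathop{\rm argmin}_{u:\,P(u|a)>0}\frac{E_u}{P(u|a)},\qquad F(s)=\frac{P_{U|S}\big(\phi(a(s))\,\big|\,s\big)}{P_{U|A}\big(\phi(a(s))\,\big|\,a(s)\big)}.$$
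The variable $\phi(a)$ has the law $P_{U|A=a}$. For every realization of $\phi$,
$$F\ge0,\qquad\sum_sP(s|a)F(s)=1\quad\text{for all }a.\tag{7}$$

*Lemma 1:* With the expectation taken over $S$, $S'$ and $\phi$,
$$\mathbb E\big[F(S)F(S')\,\mathbf 1\{\phi(A)=\phi(A')\}\big]\ge2\exp\big(I(U;B)-I(U;A)-2\big).\tag{8}$$

**Proof:** Suppose that $P(u|a)$ and $P(u|a')$ are positive, and put
$$c_{u'}=\max\Big\{\frac{P(u'|a)}{P(u|a)},\frac{P(u'|a')}{P(u|a')}\Big\}.$$
Up to a null set, $\phi(a)=\phi(a')=u$ holds exactly when $E_{u'}>c_{u'}E_u$ for all $u'\ne u$. Since $c_u=1$, integrating over $E_u$ gives
$$\mathbb P\big(\phi(a)=\phi(a')=u\big)=\frac1{\sum_{u'}c_{u'}}\ge\frac{P(u|a)P(u|a')}{P(u|a)+P(u|a')}.$$
The inequality replaces each maximum by a sum. Hence the left side of (8) is at least
$$\kappa=\sum_{b,s,s',u}P(b)P(s|b)P(s'|b)\,\frac{P(u|s)P(u|s')}{P(u|a(s))+P(u|a(s'))}>0,$$
where terms with a zero numerator are omitted.

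Put $\Lambda=P_{U|B}(U|B)/P_{U|A}(U|A)$, so that $\mathbb E\ln\Lambda=I(U;B)-I(U;A)$. Let $\tilde\Lambda$ be a conditionally independent copy of $\Lambda$ given $(U,B)$. Then
$$\begin{aligned}
\kappa&\overset{(a)}=\mathbb E\big[(\Lambda^{-1}+\tilde\Lambda^{-1})^{-1}\big]\\
&\ge\tfrac12\,\mathbb E\min\{\Lambda,\tilde\Lambda\}\\
&=\tfrac12\int_0^\infty\mathbb E\big[\mathbb P(\Lambda>t\,|\,U,B)^2\big]\,dt\\
&\overset{(b)}\ge\tfrac12\int_0^\infty\mathbb P(\Lambda>t)^2\,dt.
\end{aligned}$$
Here $(a)$ applies the identity $P(s|b)P(u|s)=P(u|b)P(s|u,b)$ to both $s$ and $s'$, and $(b)$ is Jensen's inequality.

For any $t_0>0$, the Cauchy-Schwarz inequality now gives
$$\mathbb E\ln\Lambda\le\ln t_0+\int_{t_0}^\infty\mathbb P(\Lambda>t)\,\frac{dt}t\le\ln t_0+\sqrt{2\kappa/t_0}.$$
Taking $t_0=\kappa/2$ yields $\mathbb E\ln\Lambda\le\ln(\kappa/2)+2$, which proves (8). □

### B. Proof of hardness

We use two known results.

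A *2-to-1 game* consists of a bipartite multigraph on $\mathcal V_1\cup\mathcal V_2$, a rational probability distribution on its edges, and a two-to-one map $\pi_e:[2m]\to[m]$ for each edge $e$. A labeling $\ell$ assigns labels from $[2m]$ to $\mathcal V_1$ and labels from $[m]$ to $\mathcal V_2$. It satisfies $e=(v,w)$ if $\pi_e(\ell(v))=\ell(w)$. The *value* of the game is the largest probability, over labelings, that a random edge is satisfied.

*Fact 1 ([12], [13]):* For every $\eta\in(0,1/2)$ there is an $m$ such that it is NP-hard to distinguish 2-to-1 games of value at least $1-\eta$ from those of value at most $\eta$.

For $g:\mathbb Z_q^N\to\mathbb R$, put $\mathrm{Stab}_\rho(g)=\mathbb E[g(X)g(X')]$. Here $X$ is uniform, and each $X_j'$ independently equals $X_j$ with probability $\rho$ and is a fresh uniform symbol otherwise. Let $g=\sum_{\mathcal I\subseteq[N]}g^{\mathcal I}$ be the orthogonal (Efron-Stein) decomposition, and put
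$$\mathrm{Inf}_j^{\le k}(g)=\sum_{\mathcal I\ni j,\ |\mathcal I|\le k}\mathbb E\big[g^{\mathcal I}(X)^2\big].$$
These influences are convex in $g$. If $0\le g\le1$, each is at most $1$, and their sum over $j$ is at most $k$.

*Fact 2 ([16, Theorem 4.4]):* For all $q\ge2$, $\rho\in[0,1)$ and $\delta>0$, there are $k\ge1$ and $\tau\in(0,1)$, independent of $N$, with the following property. If $g:\mathbb Z_q^N\to[0,1]$ has mean $\mu$ and $\mathrm{Inf}_j^{\le k}(g)\le\tau$ for all $j$, then
$$\mathrm{Stab}_\rho(g)\le\mu^{2/(1+\rho)}+\delta.$$
The main term in [16] is the probability that two $\rho$-correlated standard Gaussians both fall in a half-line of measure $\mu$. It is at most $\mu^{2/(1+\rho)}$ by Gaussian hypercontractivity [21].

*Parameters:*

Fix $q\ge400$ and $\nu\ge1$. Put $d=\lfloor2L\rfloor$, $\rho=1/d$ and $\delta=1/(10q^2)$, and take $k$ and $\tau$ from Fact 2. Choose $\eta\in(0,1/2)$ with
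$$\eta\le\frac{\delta\tau^2}{4k},\qquad h_b(\eta)+\eta L\le0.1.\tag{9}$$
Take $m$ from Fact 1, and put $N=2m$. All these numbers are constants.

*Source construction:*

Given a game, fix for each edge a permutation $\sigma_e$ of $[N]$ such that $\lceil\sigma_e(i)/2\rceil=\pi_e(i)$ for all $i$. Draw the following independently:

- a random edge $\mathsf e=(V_1,V_2)$;
- a uniform table $T\in\mathbb Z_q^{N\times d}$;
- uniform indices $J_1,\dots,J_N\in[d]$;
- a uniform symbol $S_2\in[\nu]$.

Put $\tilde X_j=T_{j,J_j}$ and $X_i=\tilde X_{\sigma_{\mathsf e}(i)}$, and define
$$S_1=(V_1,X),\qquad A=\big(V_1,(X_i-X_1)_{i\in[N]}\big),\qquad Y_1=(S_2,A),\qquad Y_2=(V_2,T).$$
The vector $X$ is uniform and independent of $\mathsf e$. Given $A$, it is therefore uniform on the $q$ shifts of one vector, so the source belongs to $\mathcal F_{q,\nu}$. Its table can be written in time polynomial in the size of the game.

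We shall prove that
$$\text{value}\ge1-\eta\ \Longrightarrow\ \Gamma\ge L-\ln L-1.5,\qquad\quad\text{value}\le\eta\ \Longrightarrow\ \Gamma\le2.45.\tag{10}$$

*Games of high value:*

Let $\ell$ satisfy a random edge with probability at least $1-\eta$, and take
$$U^\circ=X_{\ell(V_1)}.$$
This is a function of $S_1$, and $(U^\circ,A)$ determines $S_1$. Hence $I(U^\circ;S|Z_1)=L$.

If $\mathsf e$ is satisfied, then $\sigma_{\mathsf e}(\ell(V_1))\in\{2\ell(V_2)-1,\,2\ell(V_2)\}$. In that event $U^\circ$ is one of the $2d$ entries of these two rows of $T$, and this list is determined by $Y_2$. Conditioning on whether $\mathsf e$ is satisfied gives
$$I(U^\circ;S|Z_2)=H(U^\circ|Y_2)\le h_b(\eta)+\ln(2d)+\eta L\le\ln L+\ln4+0.1.$$
Thus $\gamma(U^\circ)\ge L-\ln L-1.5$.

*Games of low value:*

Let $S_1'$ be a conditionally independent copy of $S_1$ given $Y_2$. We first show that every deterministic function $F\ge0$ with $\mathbb E[F(S_1)|A]=1$ satisfies
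$$\mathbb E[F(S_1)F(S_1')]\le3.\tag{11}$$

Since $S_1$ is uniform on $q$ symbols given $A$, each function $f_v=F(v,\cdot)/q$ takes values in $[0,1]$ and has mean $1/q$. For an edge $e=(v,w)$ and a vertex $w\in\mathcal V_2$, put
$$f_e(x)=f_v(x_{\sigma_e(1)},\dots,x_{\sigma_e(N)}),\qquad g_w(x)=\mathbb E[f_{\mathsf e}(x)\,|\,V_2=w].$$
Each $g_w$ also takes values in $[0,1]$ and has mean $1/q$. Moreover,
$$\mathbb E[F(S_1)\,|\,V_2=w,T]=q\,\mathbb E[g_w(\tilde X)\,|\,T].$$

Consider two independent selections of indices from the same table. In each row, the indices coincide with probability $1/d$, and otherwise the two selected entries are independent and uniform. Different rows are independent. Consequently
$$\mathbb E[F(S_1)F(S_1')]=q^2\,\mathbb E\big[\mathrm{Stab}_\rho(g_{V_2})\big].\tag{12}$$

Call $w$ *influential* if $\mathrm{Inf}_{j(w)}^{\le k}(g_w)>\tau$ for some coordinate $j(w)$. Let $p$ be the probability that $V_2$ is influential. For $v\in\mathcal V_1$, put
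$$\mathcal L_v=\{i:\mathrm{Inf}_i^{\le k}(f_v)\ge\tau/2\},\qquad\text{so that }|\mathcal L_v|\le2k/\tau.$$
If $w$ is influential, convexity gives
$$\mathbb E\Big[\mathrm{Inf}^{\le k}_{\sigma_{\mathsf e}^{-1}(j(w))}(f_{V_1})\,\Big|\,V_2=w\Big]=\mathbb E\big[\mathrm{Inf}^{\le k}_{j(w)}(f_{\mathsf e})\,\big|\,V_2=w\big]>\tau.$$
Influences are at most one, so $\sigma_{\mathsf e}^{-1}(j(w))\in\mathcal L_{V_1}$ with conditional probability at least $\tau/2$.

Label each influential $w$ by $\lceil j(w)/2\rceil$. Label each $v$ with nonempty $\mathcal L_v$ by a uniform element of $\mathcal L_v$, and label all other vertices arbitrarily. An edge $e=(v,w)$ with influential $w$ is satisfied whenever $v$ receives the label $\sigma_e^{-1}(j(w))$. Hence
$$\eta\ge p\cdot\frac\tau2\cdot\frac\tau{2k},$$
and (9) gives $p\le\delta$.

In (12), bound the stability by $1$ at influential vertices and by Fact 2 at the others. This yields
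$$\mathbb E[F(S_1)F(S_1')]\le q^2\big(q^{-2/(1+\rho)}+2\delta\big)=q^{2/(d+1)}+0.2\le\exp(1)+0.2<3,$$
where we used $d+1>2L$. This proves (11).

Now consider any $U-S_1-Y_2$, and apply Lemma 1 with $S_1$ in place of $S$ and with $B=Y_2$. By (7), every realization of the random function $F$ satisfies (11). Dropping the indicator in (8), we obtain
$$I(U;Y_2)-I(U;A)\le2+\ln(3/2)<2.45.\tag{13}$$
A general test channel may also depend on $S_2$. In that case
$$\gamma(U)=I(U;Y_2|S_2)-I(U;A|S_2).$$
Since $S_2$ is independent of $(S_1,Y_2)$, the bound (13) applies for each value of $S_2$. Thus $\Gamma\le2.45$, which completes (10).

*Conclusion:*

Take $\nu=q$. Then (5), (10) and Fact 1 give (6). An algorithm with gap $L-\ln L-4$ would return at most $2L-2.5$ in the first case and at least $2L-2.45$ in the second. A fixed rational threshold would separate the two cases. □

### C. Proof of the approximation guarantee

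Let the source have ambiguity at most $q$. For each value $z$ of $Z_1$, put $p_z=P_{S|Z_1=z}$ and let $\mathcal S_z$ be its support, so that $|\mathcal S_z|\le q$. Let $S'$ be a conditionally independent copy of $S$ given $Z_2$. Put $t=L/2$ and $\theta=1/\lfloor\sqrt q\rfloor$. Then
$$(e^t-1)\theta\le1,\qquad\ln(1/\theta)\le L/2.\tag{14}$$

*Semidefinite program:*

The variables are a symmetric matrix $K$ indexed by $\mathcal S$ and, for each $z$, a symmetric matrix $M_z$ indexed by $\mathcal S_z$. Let $K_z$ be the restriction of $K$ to $\mathcal S_z$. We maximize
$$\psi=\mathbb E K(S,S')+\mathbb E M_{Z_1}(S,S)-1$$
subject to $K\succeq0$, to $K(s,s)=1$ for all $s$, and, for every $z$, to
$$0\preceq M_z\preceq K_z,\qquad M_z(s,s')\ge0,\qquad\sum_{s,s'}p_z(s)p_z(s')M_z(s,s')\le\theta.\tag{15}$$
Let $\psi^*$ be the optimal value, and put $\hat\Gamma=\frac L4\psi^*-\ln2$. We shall prove that
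$$\hat\Gamma\le\Gamma\le\hat\Gamma+L-\ln L+1+\tfrac52\ln2.\tag{16}$$

*From a feasible point to a test channel:*

Write $K(s,s')=\langle\mathbf v_s,\mathbf v_{s'}\rangle$ with unit vectors $\mathbf v_s$. Let $G=\sqrt t\,\mathbf v_S+\mathbf N$, where $\mathbf N$ is an independent standard Gaussian vector.

Mutual information is at most the average divergence from any reference output law. Given $Z_2$, take as reference the Gaussian law with identity covariance and mean $\sqrt t\,\mathbb E[\mathbf v_S|Z_2]$. This gives
$$I(G;S|Z_2)\le\frac t2\,\mathbb E\big\|\mathbf v_S-\mathbb E[\mathbf v_S|Z_2]\big\|^2=\frac t2\big(1-\mathbb EK(S,S')\big).\tag{17}$$

Now fix $z$ and write $M_z(s,s')=\langle\mathbf w_s,\mathbf w_{s'}\rangle$. Since $M_z\preceq K_z$, there is a linear contraction $C$ with $C\mathbf v_s=\mathbf w_s$ for all $s\in\mathcal S_z$. Apply $C$ to $G$ and add independent Gaussian noise of covariance $\mathrm{Id}-CC^{\mathsf T}$. Given $S=s$, the result has the law $\mathcal N(\sqrt t\,\mathbf w_s,\mathrm{Id})$.

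Let $Q_z$ be the density of the mixture of these laws under $p_z$, and let $\varphi$ be the standard Gaussian density. By data processing,
$$I(G;S|Z_1=z)\ge\frac t2\sum_sp_z(s)M_z(s,s)-D(Q_z\|\varphi).\tag{18}$$
The divergence satisfies
$$\begin{aligned}
D(Q_z\|\varphi)&\overset{(a)}\le\ln\int\frac{Q_z^2}{\varphi}=\ln\sum_{s,s'}p_z(s)p_z(s')\,e^{tM_z(s,s')}\\
&\overset{(b)}\le\ln\big(1+(e^t-1)\theta\big)\overset{(c)}\le\ln2.
\end{aligned}$$
Here $(a)$ is Jensen's inequality and $(c)$ follows from (14). Step $(b)$ uses (15): the entries of $M_z$ lie in $[0,1]$, and $e^{tx}\le1+(e^t-1)x$ on that interval.

Averaging (18) over $z$ and subtracting (17) gives $\gamma(G)\ge\frac L4\psi-\ln2$. Finally, quantize $G$ by increasingly fine finite partitions that generate the Borel sets. Both conditional mutual informations converge to their values for $G$, which are finite. Hence $\Gamma\ge\gamma(G)$, and the first inequality of (16) follows.

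*From a test channel to a feasible point:*

Fix a finite-valued $U-S-(Y_1,Y_2)$, and put
$$b_1=L-I(U;S|Z_1)\ge0,\qquad b_2=I(U;S|Z_2).$$
Thus $b_1+b_2=L-\gamma(U)$.

Apply Lemma 1 with $A=S$ and $B=Z_2$. In this case $F\equiv1$ and $I(U;B)-I(U;A)=-b_2$. Setting $K(s,s')=\mathbb P(\phi(s)=\phi(s'))$, we obtain
$$\mathbb EK(S,S')\ge2e^{-2-b_2}.\tag{19}$$

Each realization of $\phi$ partitions $\mathcal S_z$ into its level sets, which we call cells. A cell is *light* if its $p_z$-mass is at most $\theta$, and *heavy* otherwise. Writing $\mathbf 1_{\mathcal C}$ for the indicator vector of a cell, put
$$M_z=\mathbb E\sum_{\mathcal C\text{ light}}\mathbf 1_{\mathcal C}\mathbf 1_{\mathcal C}^{\mathsf T}.$$
The matrix $K_z-M_z$ is the same expression over the heavy cells, and $K$ is the same expression over all level sets of $\phi$ in $\mathcal S$. All three matrices are therefore positive semidefinite. The entries of $M_z$ are nonnegative, and
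$$\sum_{s,s'}p_z(s)p_z(s')M_z(s,s')=\mathbb E\sum_{\mathcal C\text{ light}}p_z(\mathcal C)^2\le\theta.$$
So the point is feasible.

Let $\xi=1-\mathbb EM_{Z_1}(S,S)$, which is the probability that $S$ lies in a heavy cell. Then
$$\begin{aligned}
L-b_1&\overset{(a)}=I(\phi(S);S|Z_1)\\
&\le I(\phi,\phi(S);S|Z_1)\overset{(b)}=H(\phi(S)\,|\,\phi,Z_1)\\
&\overset{(c)}\le\ln2+\xi\ln(1/\theta)+(1-\xi)L\\
&\le\ln2+L-\xi L/2.
\end{aligned}$$
Step $(a)$ holds because $(\phi(S),S,Z_1)$ has the law of $(U,S,Z_1)$. Step $(b)$ holds because $\phi$ is independent of $(S,Z_1)$. For $(c)$, first reveal whether the cell is heavy, and note that there are at most $1/\theta$ heavy cells and at most $q$ light ones. The last step uses (14).

Thus $\xi L/4\le(b_1+\ln2)/2$. Combining this with (19), and then using $x\ge1+\ln x$ and $b_1\ge0$, gives
$$\begin{aligned}
\hat\Gamma&\ge\frac L2e^{-2-b_2}-\frac{b_1+\ln2}2-\ln2\\
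&\ge\ln L-1-\tfrac52\ln2-b_2-\frac{b_1}2\\
&\ge\gamma(U)-L+\ln L-1-\tfrac52\ln2.
\end{aligned}$$
Taking the supremum over $U$ proves the second inequality of (16).

*Output and running time:*

Replace $\Gamma$ by $\hat\Gamma$ in (3). By (16), and since $1+\frac52\ln2<2.74$, the resulting number lies between $R^*$ and $R^*+L-\ln L+2.74$. The algorithm returns a rational upper approximation of this number with error at most $1/4$.

The program has rational data of polynomial size, and all entries of a feasible point lie in $[-1,1]$. The point
$$K=\mathrm{Id},\qquad M_z=\frac{\theta}{4(q+1)}\big(\mathrm{Id}+\mathbf 1\mathbf 1^{\mathsf T}\big)$$
satisfies every inequality constraint with slack at least $\theta/(4(q+1))$. Within the affine space $K(s,s)=1$, the feasible set therefore contains a known ball of inverse-polynomial radius. The ellipsoid method [22] then approximates $\psi^*$ to the required accuracy in polynomial time. The entropies in (3) can also be approximated in polynomial time. □

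## Appendix B
## Proof of Theorem 2

Put $r=(1-D_1)L$ and $\nu=\lceil e^r\rceil$, so that $r\le\ln\nu\le r+\ln2$. Use the source of Appendix A-B with this $\nu$. It has $H(S_2|Y_1)=0$ and $H(S_2|Y_2)=\ln\nu$.

Suppose that the game has value at least $1-\eta$. Let $U_1$ be constant, and let $U_0$ be $U^\circ$ erased independently with probability $D_1$. Decoder 1 recovers $S_1$ whenever there is no erasure, so the distortion is at most $D_1$. Moreover,
$$I(U_0;S|Z_1)=r,\qquad\gamma(U_0)=(1-D_1)\gamma(U^\circ)\ge r-\ln L-1.5.$$
By (2),
$$R(D_1)\le r+\max\{0,\ \ln\nu-r+\ln L+1.5\}\le r+\ln L+3.$$

Suppose instead that the game has value at most $\eta$. Given $Z_1$, the source $S_1$ is uniform on $q$ symbols. For every admissible $(U_0,U_1)$, Fano's inequality therefore gives
$$I(U_0U_1;S|Z_1)\ge L-\ln2-D_1L=r-\ln2.$$
By (2) and (10),
$$R(D_1)\ge r-\ln2+\ln\nu-2.45\ge2r-4.$$

Since $D_1<1$ is fixed, $(2r-4)/(r+\ln L+3)$ tends to two as $q\to\infty$. Choosing $q$ so that this quotient exceeds $2-\epsilon$, and applying Fact 1, proves the theorem. □

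## Appendix C
## Proof of Theorem 3

The *Entropy Difference* problem is as follows. Two Boolean circuits with uniform inputs are given, and their output entropies are promised to differ by at least one bit. One must decide which entropy is larger. This problem has statistical zero-knowledge proofs [23], and therefore lies in $\mathrm{AM}\cap\mathrm{coAM}$ [24], [25]. We reduce the problem (6) to it.

Run the assumed algorithm on a source in $\mathcal F_q$. For the resulting encoder, define
$$\tilde R=\frac1n\Big[\lambda\ln2+H(S^n|W,Y_1^n,\Omega)+H(S_2^n|W,Y_2^n,\Omega)\Big].$$

This rate is achievable. Indeed, fix a value of $\Omega$ at which the sum of the two conditional entropies is at most its average. Apply the encoder to many independent blocks, and append one Slepian-Wolf bin index for each decoder [1]. Hence $\tilde R\ge R^*$.

Given $Y_1^n$, the sequence $S^n$ has $q^n$ possible values. The sequence $S_2^n$ also has $q^n$ possible values. Assumptions i) and ii) and Fano's inequality therefore give
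$$\tilde R\le(2-\epsilon)R^*+\frac\epsilon2L+2\ln2.$$
In the two cases of (6), respectively, we obtain
$$\tilde R\le(2-\epsilon/2)L+2\ln L+5\qquad\text{and}\qquad\tilde R\ge2L-2.45.$$
For large $q$, there is thus a fixed positive integer $c$ such that $\tilde R-c\ln2$ is at most $-2$ in the first case and at least $2$ in the second.

Define two random strings, each made of three independent parts:

- $X_+$ consists of $\lambda$ uniform bits, a sample of $(S^n,W,Y_1^n,\Omega)$, and a sample of $(S_2^n,W,Y_2^n,\Omega)$;
- $X_-$ consists of $nc$ uniform bits, a sample of $(W,Y_1^n,\Omega)$, and a sample of $(W,Y_2^n,\Omega)$.

Then
$$H(X_+)-H(X_-)=n(\tilde R-c\ln2).$$

The encoder circuit has polynomial size, so $n$ and the lengths of both strings are polynomial. By rounding $P$ to polynomially many binary digits, we can construct polynomial-size circuits that sample $X_+$ and $X_-$ with exponentially small error in total variation. By continuity of entropy, this error can be made small enough to change each entropy by less than $1/2$ nat.

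The output entropies of these circuits differ by more than one nat, and hence by more than one bit. The sign of the difference identifies the case in (6). Entropy Difference is therefore NP-hard under a polynomial-time many-one reduction. It follows that $\mathrm{NP}\subseteq\mathrm{coAM}$, which implies that the polynomial hierarchy collapses [26]. □
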